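\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\uZ{\underline{\theta}}
\def\Lip{{\rm Lip}}
\def\dist{{\rm dist}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[The price of causality]
{The price of causality for certified Lipschitz networks is $\sqrt T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feedforward ReLU networks with weights of operator norm at most one were recently shown to approximate every $1$-Lipschitz map. We prove that the corresponding statement for causal and recurrent networks is false, even if the bound one is replaced by any other constant. For sequences of length $T$, a product of operator norms equal to $\sqrt T$ suffices to approximate every causal $1$-Lipschitz map. This value is optimal, and $(1-o(1))\sqrt T$ is necessary already for scalar inputs and outputs. The lower bound is independent of depth, width and state dimension, and also applies to LipSDP and to recurrent equilibrium networks. For any training set, we identify the infimum of the product of norms over zero loss causal networks with the solution of a semidefinite program. We also determine how the factor $\sqrt T$ decreases when outputs may be delayed.
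\end{abstract}
\maketitle

\section{Introduction and main results}

We study maps from input sequences $u=(u_1,\dots,u_T)\in(\R^M)^T$ to output sequences $y=(y_1,\dots,y_T)\in(\R^Q)^T$. Both spaces carry the Euclidean norm $|\cdot|$. A map $F=(F_1,\dots,F_T)$ is {\em causal} if $F_t(u)$ depends only on the prefix $u_{\le t}=(u_1,\dots,u_t)$.

A ReLU network with parameters $\uZ=(W_\ell,b_\ell)_{\ell=1}^{L+1}$ is given by
\begin{equation}
x^{(0)}=u,\qquad x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell),\qquad
f_{\uZ}(u)=W_{L+1}x^{(L)}+b_{L+1},
\end{equation}
where $\sigma(s)=\max\{s,0\}$ acts componentwise. The network is {\em causal} if every coordinate of every layer has a time stamp in $\{1,\dots,T\}$, the coordinates of $u_t$ and $y_t$ have stamp $t$, and no nonzero weight leads from a later stamp to an earlier one. Causal convolutional networks and masked autoregressive networks are of this type. We allow any depth and any widths, and do not require weight sharing. The product
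\begin{equation}
\Pi(\uZ):=\prod_{\ell=1}^{L+1}\|W_\ell\|_{op}
\end{equation}
is the standard computable upper bound on the Lipschitz constant $\Lip(f_{\uZ})$.

Anil, Lucas and Grosse \cite{ALG} asked, for sorting activations, whether networks with weights of operator norm at most one approximate all $1$-Lipschitz functions. For feedforward networks the answer is now known to be positive, even for ReLU \cite{Gou,MFS2}. We address the same question for sequence models:
\begin{quote}
{\em Can every causal $1$-Lipschitz map be approximated by causal or recurrent networks whose certified Lipschitz bound is one, or at least is independent of $T$?}
\end{quote}
To our knowledge this has remained open; see Section \ref{sec-comp}. We show that both parts have a negative answer, and we find the optimal bound.

Our starting point is an idea of Bapu, Chen, Chien, Mu\~noz Ewald and Moore \cite{BCCEM}. They construct a zero loss network by inverting a matrix of linearly independent data, and pass the result through identity blocks that leave the product of norms unchanged. A Lipschitz estimate at the nearest training point then controls the test error. In this way the architecture disappears, and only the metric geometry of the data remains. We carry out such a reduction for causal networks, where it turns out to be exact, and then solve the geometric problem that results.

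\subsection{A priori bound}
Given two inputs $u,u'$, we write $\Delta G=G(u)-G(u')$ for any function $G$ of the input.

\begin{definition}\label{def-cert}
A causal map $G$ has a {\em Euclidean certificate at level $\gamma$} on a set of inputs if there are Hilbert space valued functions $\Phi_t$ of $u_{\le t}$, with $\Phi_0=0$, such that
\begin{equation}\label{eq-cert}
|\Delta\Phi_t|^2+|\Delta G_t|^2\le|\Delta\Phi_{t-1}|^2+\gamma^2|\Delta u_t|^2,
\qquad t=1,\dots,T,
\end{equation}
for all pairs of inputs in that set. If no set is named, we mean all of $(\R^M)^T$.
\end{definition}

Let $\cS=\{(u^i,y^i)\}_{i=1}^n$ be a training set. We always assume that $u^i_{\le t}=u^j_{\le t}$ implies $y^i_t=y^j_t$. Let $\gamma(\cS)$ be the infimum of the levels of Euclidean certificates for the map $u^i\mapsto y^i$. We define the {\em price} of a causal map $F$ by
\begin{equation}
\cP(F):=\sup\{\gamma(\cS)\;|\;\cS\text{ is a finite subset of the graph of }F\}.
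\end{equation}

\begin{proposition}\label{prop-apriori}
Every causal ReLU network has a Euclidean certificate at level $\Pi(\uZ)$. It also has one at every level certified by LipSDP \cite{FRHMP} with diagonal multipliers. Moreover, every causal Lipschitz map satisfies
\begin{equation}\label{eq-apriori}
\Lip(F)\le\cP(F)\le\sqrt T\,\Lip(F).
\end{equation}
\end{proposition}

\subsubsection{Remarks}
The upper bound in \eqref{eq-apriori} comes from the most wasteful strategy available, which keeps a separate copy of the input for each of the $T$ outputs.

Lipschitz bounded recurrent equilibrium networks \cite{RWM} are constructed so that their state $s_t$ satisfies \eqref{eq-cert} with $\Phi_t=P^{1/2}(s_t-s_0)$, for a positive definite matrix $P$ and any fixed initial state $s_0$. Definition \ref{def-cert} therefore covers these models, with any state dimension.

\subsection{Zero loss networks of least norm}
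The next theorem shows that Euclidean certificates describe exactly what causal networks can do.

\begin{theorem}\label{thm-zero}
\begin{enumerate}
\item[(a)] For every training set $\cS$,
\begin{equation}
\inf\{\Pi(\uZ)\;|\;\uZ\text{ causal},\ f_{\uZ}(u^i)=y^i\text{ for all }i\}=\gamma(\cS).
\end{equation}
\item[(b)] Let $\gamma>0$. A causal Lipschitz map $F$ is a limit, uniformly on compact sets, of causal ReLU networks with $\Pi(\uZ)\le\gamma$ if and only if $\cP(F)\le\gamma$.
\end{enumerate}
\end{theorem}

\subsubsection{Remarks}
The constraints \eqref{eq-cert} are linear in $\gamma^2$ and in the Gram matrices of the vectors $\Phi_t(u^i)$. Hence $\gamma(\cS)^2$ is the value of a semidefinite program in $T$ matrices of size $n\times n$. For $T=1$, the number $\gamma(\cS)$ is the Lipschitz constant of the data, and (b) is the theorem of Goujon \cite{Gou}, which we use in the proof.

\subsection{The price of causality}
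Our main result is that the wasteful strategy is optimal. Let $\Gamma(T,M,Q)$ be the supremum of $\cP(F)$ over all causal $1$-Lipschitz maps $F:(\R^M)^T\to(\R^Q)^T$.

\begin{theorem}\label{thm-main}
For all $T\ge2$ and $M,Q\ge1$,
\begin{equation}\label{eq-main1}
T-10\sqrt{T\log T}\;\le\;\Gamma(T,M,Q)^2\;\le\;T.
\end{equation}
If $M\ge4$, then also
\begin{equation}\label{eq-main2}
\Gamma(T,M,Q)^2\ge T\Big(1-\frac{4\log(TM)}{M-1}\Big).
\end{equation}
In particular, $\sup_M\Gamma(T,M,Q)=\sqrt T$.

More precisely, let $\gamma>0$ be such that $\gamma^2$ is strictly below one of these lower bounds. Then there are a bounded causal map $F$ with $\Lip(F)<1$, a compact set $\cK$, and $\eta>0$, such that
\begin{equation}\label{eq-sep}
\sup_{u\in\cK}|G(u)-F(u)|>\eta
\end{equation}
for every causal map $G$ with a Euclidean certificate at level $\gamma$.
\end{theorem}

\subsubsection{Remarks}
Together with Theorem \ref{thm-zero}, this gives finite training sets of scalar sequences on which every zero loss causal network has $\Pi(\uZ)\ge(1-o(1))\sqrt T$. Without the causal mask, the same data can be fitted exactly with $\Pi(\uZ)<1$.

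The proof of \eqref{eq-sep} uses neither Theorem \ref{thm-zero} nor \cite{Gou}.

\subsection{Time-invariant filters and delayed outputs}
Recurrent networks are usually time-invariant and run indefinitely. A {\em filter with memory $m$} is a map on scalar sequences $(u_t)_{t\ge1}$ of the form
\[
G_t(u)=g(u_{t-m},\dots,u_t),\qquad g(0)=0,
\]
where $u_t=0$ for $t\le0$. Consider the Banach space of Lipschitz maps $\ell^2(\N)\to\ell^2(\N)$ that vanish at $0$, with norm $\Lip$. Let $\cB$ be the closure in this space of the Lipschitz filters with finite memory. For $G\in\cB$, let $\cP(G)$ be the supremum of the prices of its restrictions to finite horizons.

One may also allow a network to answer late. For a causal map $F$ of horizon $T$ and an integer $\tau\ge0$, let $F^{\tau}$ be the map of horizon $T+\tau$ with $F^\tau_t=F_{t-\tau}$ for $t>\tau$, and $F^\tau_t=0$ otherwise.

\begin{theorem}\label{thm-filter}
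\begin{enumerate}
\item[(a)] If $\gamma>0$ and $\gamma^2<T-10\sqrt{T\log T}$ with $T\ge2$, there is a $1$-Lipschitz filter $G$ with memory $2T$ and $\cP(G)>\gamma$.
\item[(b)] The set $\{G\in\cB\,|\,\cP(G)<\infty\}$ is meagre in $\cB$. In particular, some $1$-Lipschitz $G\in\cB$ is not a pointwise limit of models with Euclidean certificates at any bounded level.
\item[(c)] The supremum of $\cP(F^\tau)$, over all $M,Q$ and all causal $1$-Lipschitz maps $F$ of horizon $T$, equals $\sqrt{\lceil T/(\tau+1)\rceil}$.
\end{enumerate}
\end{theorem}

\subsubsection{Remarks}
By (c), universality at level one holds in all dimensions exactly when $\tau\ge T-1$, that is, when the network may read the entire input before its first answer.

\section{Comparison with earlier results}\label{sec-comp}

\subsection{Feedforward networks}
Universality of sorting networks under $\ell^\infty$ type weight constraints was proved in \cite{ALG}, where the Euclidean case was left open. Neumayer, Goujon, Bohra and Unser \cite{NGBU} compared activation functions under norm constraints. Murari, Furuya and Sch\"onlieb \cite{MFS1} proved a scalar universality theorem for $1$-Lipschitz residual networks; see also \cite{FMS} for a class of Lipschitz transformers. The vector-valued Euclidean case was settled by Goujon \cite{Gou} for plain ReLU networks, and in \cite{MFS2} for several architectures, including residual and MaxMin networks.

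These theorems apply to a causal target, but the approximating network is then free to read future inputs. Theorem \ref{thm-main} shows that this freedom cannot be removed.

\subsection{Recurrent networks and storage functions}
Inequality \eqref{eq-cert} is an incremental dissipation inequality in the sense of Willems \cite{Wil}, with storage function $|\Delta\Phi_t|^2$. Our proof of Proposition \ref{prop-apriori} uses his notion of available storage. Quadratic storage functions underlie the certificates for recurrent networks in \cite{RWM} and for one-dimensional convolutional networks in \cite{PGA}.

For linear systems such certificates lose nothing, by the bounded real lemma. Recurrent equilibrium networks also approximate nonlinear systems with fading memory \cite{RWM}, but that result does not control the certified bound of the approximant.

It is familiar that a quadratic certificate can be conservative for a given realization of a nonlinear system. One could hope to repair this by changing coordinates, enlarging the state, or perturbing the system slightly. The bound \eqref{eq-sep} excludes all three. The loss is caused by the Euclidean norm on the state, as the following observation shows.

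\begin{proposition}\label{prop-sup}
Every causal $1$-Lipschitz map on $(\R^M)^T$ satisfies \eqref{eq-cert} with $\gamma=1$ if the $\Phi_t$ may take values in a space of bounded functions with the supremum norm.
\end{proposition}

\subsection{Geometric background}
Our lower bound draws on three classical ideas. Hedlund \cite{Hed} used disjoint periodic families of cheap lines to build Riemannian metrics that resemble $\ell^1$ at large scales. Enflo \cite{Enf} showed that $\ell^1$ cubes embed poorly in Hilbert space. Small, rapid oscillations that consume a prescribed amount of length go back to Nash \cite{Nas}. The new step is to repeat such an obstruction at almost every time step, so that the losses add up while the Lipschitz constant of the whole map stays bounded by one.

\section{An example}

The role of Euclidean geometry can be seen on eight sequences of length two. For $x\in\{\pm1\}^2$ and $q\in\{\pm1\}$, let
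\begin{equation}
u_1=x,\qquad u_2=(2q,0),\qquad y_1=\frac{x_1x_2}{\sqrt2},\qquad y_2=\frac{x_1+qx_2}{\sqrt2}.
\end{equation}
These data are $1$-Lipschitz. On each side of the square $\{\pm1\}^2$, the first step of \eqref{eq-cert} gives $|\Delta\Phi_1|^2\le4\gamma^2-2$. On each diagonal, one of the two values of $q$ forces $|\Delta\Phi_1|^2\ge8$ in the second step. In a Hilbert space, the squared diagonals of a quadrilateral sum to at most its squared sides. Therefore $\gamma^2\ge3/2$, and $\Phi_1=x$, $\Phi_2=0$ attains this value.

\subsection{Interpretation of results}
\begin{itemize}
\item The state $\Phi_1$ is formed before the query $q$ arrives, so it has to be ready for both queries. This is the mechanism behind Theorem \ref{thm-main}.
\item The example alone does not disprove universality, because its data have no causal $1$-Lipschitz extension. Such an extension would be isometric, hence affine, along each diagonal for the matching $q$. It would then assign two values of $y_1$ to the center. The maps in Theorem \ref{thm-main} are defined on the whole input space.
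\item Our lower bounds concern the worst case. The hard map has a different length scale for each output, and $\eta$ is extremely small compared with the diameter of $\cK$. We do not determine the price at a prescribed accuracy.
\item The lower bounds do not address certificates with state-dependent metrics, or nonlinear layers that mix time steps and are certified as a whole. Proposition \ref{prop-sup} suggests looking for universal certified architectures with a non-Euclidean state, but it does not provide one.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop-apriori}}

Let $v$ and $w$ collect the differences of the pre-activations and of the activations of all hidden neurons for two inputs. Let $v_t,w_t$ be their components with stamp $t$, and set $\zeta_t=(\Delta u_t,w_t)$. By causality, $v_t$ and $\Delta y_t$ are linear functions of $\zeta_{\le t}$. We use these functions to define $v_t$ and $\Delta y_t$ for arbitrary vectors $\zeta$.

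Both certificates provide quadratic forms $m_t(v_t,w_t)$ with the following properties. They are nonnegative on actual differences, they satisfy $m_t(v_t,0)\ge0$, and the forms
\[
r_t(\zeta_{\le t}):=\gamma^2|\Delta u_t|^2-|\Delta y_t|^2-m_t(v_t,w_t)
\]
satisfy $\sum_tr_t\ge0$ for {\em all} $\zeta$.

For LipSDP this is the definition, with $m_t=2\sum_i\lambda_iw_i(v_i-w_i)$, where $\lambda_i\ge0$ and $i$ runs over the neurons with stamp $t$. For $\gamma=\Pi(\uZ)$, put $c_\ell=\prod_{j>\ell}\|W_j\|_{op}^2$ and $m_t=\sum_{\ell=1}^Lc_\ell(|v_t^{(\ell)}|^2-|w_t^{(\ell)}|^2)$. With $w^{(0)}=\Delta u$, we have
\[
\sum_tr_t=\sum_{\ell=0}^L\Big(c_\ell|w^{(\ell)}|^2-c_{\ell+1}|W_{\ell+1}w^{(\ell)}|^2\Big)\ge0.
\]

Now define
\[
V_t(\zeta_{\le t}):=\sup_{\zeta_{>t}}\Big(-\sum_{s>t}r_s\Big).
\]
Then $V_t\le\sum_{s\le t}r_s<\infty$, and the choice $\zeta_{>t}=0$ shows $V_t\ge0$. In particular $V_0=0$. An everywhere finite partial supremum of a quadratic form is a quadratic form, so $V_t=|B_t\zeta_{\le t}|^2$ for some matrix $B_t$. The definition also gives $V_t\le V_{t-1}+r_t$. Let $\Phi_t$ be $B_t$ applied to the actual inputs and activations with stamps at most $t$. Since $m_t\ge0$ on actual differences, \eqref{eq-cert} follows.

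Summing \eqref{eq-cert} over $t$ gives the first inequality in \eqref{eq-apriori}. For the second, assume $\Lip(F)\le1$ and take $\Phi_t=\sqrt{T-t}\;u_{\le t}$. Causality gives $|\Delta F_t|\le|\Delta u_{\le t}|$, and hence
\[
|\Delta\Phi_t|^2+|\Delta F_t|^2\le(T-t+1)|\Delta u_{\le t}|^2\le|\Delta\Phi_{t-1}|^2+T|\Delta u_t|^2.
\]
The same choice, rescaled, shows that $\gamma(\cS)<\infty$ for every training set.
\qed

\section{Proof of Theorem \ref{thm-zero}}

We use two known results. By Kirszbraun's theorem \cite{Kir}, a $1$-Lipschitz map from a subset of $\R^a$ to $\R^b$ has a $1$-Lipschitz extension to $\R^a$. By \cite{Gou}, ReLU networks whose weight matrices all have operator norm at most one are dense, uniformly on compact sets, in the $1$-Lipschitz maps $\R^a\to\R^b$.

\begin{lemma}\label{lm-sum}
Let two causal networks, each with at least one hidden layer, have products of norms $\Pi_1$ and $\Pi_2$. Then their sum is computed by a causal network with product at most $\Pi_1+\Pi_2$.
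\end{lemma}

\begin{proof}
A network with product zero is constant and can be absorbed into a bias. Otherwise, equalize the depths by inserting identity layers after a ReLU layer. By positive homogeneity, rescale network $i$ so that its first and last matrices have norm $\sqrt{\Pi_i}$ and the others have norm one. Place the networks side by side and add their outputs. The first and last matrices now have norm at most $\sqrt{\Pi_1+\Pi_2}$, and the others are block diagonal of norm one.
\end{proof}

{\em Part (a).} Proposition \ref{prop-apriori} shows that the infimum is at least $\gamma(\cS)$. Conversely, fix a certificate at a level $\gamma>\gamma(\cS)$, and let $\eps>0$. There are only $n$ inputs, so we may assume that $s_t^i:=\Phi_t(u^i)/\gamma$ lies in $\R^n$. By \eqref{eq-cert}, the assignment
\[
(s_{t-1}^i,u_t^i)\longmapsto(s_t^i,\,y_t^i/\gamma),\qquad i=1,\dots,n,
\]
is well defined and $1$-Lipschitz. The two cited results give a network $g_t$, with weights of norm at most one, that realizes it up to an error $\eps$.

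Run $g_1,\dots,g_T$ in consecutive groups of layers, giving the neurons of $g_t$ the stamp $t$. While $g_t$ runs, carry the waiting inputs and the finished outputs through identity blocks, with their stamps unchanged. As in \cite{BCCEM}, adding and later subtracting a large bias makes ReLU act as the identity on these coordinates for all training inputs. Up to permutations of rows and columns, each matrix is a direct sum of contractions. Merging consecutive affine maps preserves causality and the norm bound.

Finally, discard $s_T$ and multiply the outputs by $\gamma$. This causal network has product at most $\gamma$. Since each $g_t$ is $1$-Lipschitz, its error at time $t$ is at most $\gamma t\eps$.

We remove the residual by the inversion used in \cite{BCCEM}. For each $t$, choose a linear functional $a$ that takes distinct values $a_1<\dots<a_{n_t}$ on the $n_t$ distinct training prefixes of length $t$. Choose thresholds $c_1<a_1<c_2<\dots<c_{n_t}<a_{n_t}$. The neurons $\sigma(a(u_{\le t})-c_j)$, with stamp $t$, have an invertible triangular data matrix $X_t$. The residuals at time $t$ depend only on the prefix, and form a matrix $E_t\in\R^{Q\times n_t}$. The output weights $E_tX_t^{-1}$ reproduce them exactly.

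The hidden layer of this correction does not depend on $\eps$, so its product of norms is $O(\eps)$. Lemma \ref{lm-sum} gives a zero loss causal network with product at most $\gamma+O(\eps)$, which proves (a).

{\em Part (b).} We first note that, for fixed inputs, $\gamma(\cS)$ is lower semicontinuous in the labels. Indeed, after a translation we have $\Phi_t(u^1)=0$, and then $|\Phi_t(u^i)|\le\gamma|u^i-u^1|$. Certificates in $\R^n$ at bounded levels therefore have convergent subsequences, and \eqref{eq-cert} passes to the limit. With Proposition \ref{prop-apriori}, this proves that $\cP(F)\le\gamma$ is necessary.

Conversely, suppose $\cP(F)\le\gamma$. Take a finite $\eps$-net $\{u^i\}$ of a given compact set, labeled by $F$. By (a), there is a zero loss causal network with product at most $\gamma+\eps$. Comparison with the nearest training point gives, on the compact set,
\[
|f_{\uZ}(u)-F(u)|\le(\gamma+\eps+\Lip(F))\min_i|u-u^i|=O(\eps).
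\]
Multiply the output by $\gamma/(\gamma+\eps)$ and let $\eps\to0$.
\qed

\section{Proof of Theorem \ref{thm-main}}

The upper bound is \eqref{eq-apriori}. For the lower bounds it suffices to prove \eqref{eq-sep}, since Proposition \ref{prop-apriori} and Theorem \ref{thm-zero}(b) then give $\cP(F)>\gamma$. We may take $Q=1$.

The hard map first reads a point $x\in\R^d$ and then answers $k$ queries. The $j$-th answer oscillates along a sparse grid of lines in $\R^d$, whose position is set by the $j$-th query. Successive grids are much coarser and point in nearly orthogonal directions.

Fix $d\ge3$, $k\ge1$, $\delta\in(0,1)$, and orthogonal $d\times d$ matrices $O_1,\dots,O_k$ such that
\begin{equation}\label{eq-bases}
|\langle e,e'\rangle|\le\delta\quad\text{for all columns $e$ of $O_i$ and $e'$ of $O_j$, $i\ne j$}.
\end{equation}
These are chosen in the last step. Let $\eps>0$ be small, with $1/\eps$ an integer at least $12$.

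\subsection{One scale}
Let $e_1,\dots,e_d$ be the standard basis and $p_a=\frac ad(1,\dots,1)$. The {\em lines of type $a$} are $p_a+z+\R e_a$ with $z\in\Z^d$. Distinct lines of the same type are at distance at least one. Lines of types $a\ne a'$ are at distance at least $1/d$, as one sees from any coordinate other than $a$ and $a'$.

Put $\rho_1=1/(3d)$ and $\rho_0=\rho_1\exp(-1/\eps)$. Choose $h\le\eps\rho_0$ such that $1/h$ is a positive even integer. The tubes of radius $\rho_1$ around the lines are disjoint. In the tube around a line of type $a$, let $\pi(x)$ be the nearest point on the line, let $\rho=|x-\pi(x)|$, and define
\begin{align*}
\varphi(x)&=\dist(x_a-a/d,\,2h\Z)\,\max\{1-\rho/\rho_0,0\},\\
\kappa(x)&=\pi(x)+\lambda(\rho)(x-\pi(x)),\qquad\lambda(\rho)=\eps\log\max\{\rho/\rho_0,1\}.
\end{align*}
Outside the tubes, set $\varphi=0$ and $\kappa(x)=x$. Since $\lambda(\rho_1)=1$, both maps are continuous. At almost every point, one of the following holds for some $a$:
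\begin{align}
&D\kappa=e_ae_a^\top,\qquad|\nabla\varphi-\mu e_a|\le\eps\quad\text{for some }|\mu|\le1;\label{eq-core}\\
&\nabla\varphi=0,\qquad\|D\kappa-\lambda I-(1-\lambda)e_ae_a^\top\|_{op}\le\eps\quad\text{for some }\lambda\in[0,1].\label{eq-shell}
\end{align}
The first case holds for $\rho<\rho_0$, because $h/\rho_0\le\eps$. The second holds for $\rho_0<\rho<\rho_1$, because $\rho\lambda'(\rho)=\eps$, and also outside the tubes, with $\lambda=1$. Both maps are thus $2$-Lipschitz. Moreover $|\kappa(x)-x|\le\rho_1$, and
\begin{equation}\label{eq-saw}
|\varphi(x+(i+1)he_a)-\varphi(x+ihe_a)|=h\qquad\text{for }x\in p_a+\Z^d,\ i\in\Z.
\end{equation}

\subsection{Many scales}
For $j=1,\dots,k$, define three lengths
\[
R_j=\Big(\frac{d^2}{\eps^2h}\Big)^j,\qquad h_j=hR_j,\qquad\Lambda_j=\frac{dR_j}{\eps}.
\]
Then $\Lambda_j/h_j$ is an integer, and
\begin{equation}\label{eq-scales}
\sqrt d\,R_j\le\eps\Lambda_j,\qquad
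\rho_1\sum_{i<j}R_i\le\eps h_j,\qquad
\sqrt d\,\Lambda_{j-1}\le\eps h_j\quad(j\ge2).
\end{equation}
For shifts $\omega=(\omega_1,\dots,\omega_k)\in([0,1]^d)^k$, let
\[
S_j(x)=R_j^{-1}O_j^\top x-\omega_j,\qquad
\varphi_j=R_j\,\varphi\circ S_j,\qquad
\kappa_j=S_j^{-1}\circ\kappa\circ S_j,
\]
and define
\begin{equation}
f_j(x;\omega)=\varphi_j\circ\kappa_{j-1}\circ\dots\circ\kappa_1(x),\qquad f=(f_1,\dots,f_k).
\end{equation}
The function $f_j$ depends only on $x$ and $\omega_{\le j}$. The map $f$ is bounded. It is a composition of maps that are jointly Lipschitz in the point and the shifts, so it is $C_1$-Lipschitz in $\omega$ for some finite $C_1>0$, uniformly in $x$. Since $\kappa_i$ moves points by at most $\rho_1R_i$, \eqref{eq-scales} gives
\begin{equation}\label{eq-close}
|f_j(x;\omega)-\varphi_j(x)|\le2\eps h_j.
\end{equation}

The purpose of $\kappa_j$ is to make all later outputs nearly constant wherever $\varphi_j$ varies. This keeps the Lipschitz constant from growing with $k$.

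\begin{lemma}\label{lm-lip}
For every $\omega$, the map $f(\,\cdot\,;\omega):\R^d\to\R^k$ is $A_1$-Lipschitz, where
\[
A_j:=(1-\delta^2)^{-1/2}(1+\eps/\delta)^{k+1-j}.
\]
\end{lemma}

\begin{proof}
Let $H_{k+1}$ be the map with no components, and $H_j=(\varphi_j,H_{j+1}\circ\kappa_j)$, so that $f=H_1$. Define the seminorms
\[
N_j(v):=\sup_{x,\;s\ne0}\frac{|H_j(x+sv)-H_j(x)|}{|s|}
=\operatorname*{ess\,sup}_x|DH_j(x)v|.
\]
The equality holds for all Lipschitz maps, by mollification. We prove by downward induction that
\begin{equation}\label{eq-ind}
N_j(v)\le A_j|v|\ \text{ for all }v,\qquad
N_j(e)\le\delta A_j\ \text{ for all columns $e$ of }O_1,\dots,O_{j-1}.
\end{equation}
This is clear for $N_{k+1}=0$. Assume it for $j+1$, write $A=A_{j+1}$, and note that $1+\delta^2A^2\le A^2$.

Almost everywhere, $H_j$ and $\kappa_j$ are both differentiable. At such a point, the definition of $N_{j+1}$ and the Lipschitz continuity of $H_{j+1}$ give
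\[
|D(H_{j+1}\circ\kappa_j)v|\le N_{j+1}(D\kappa_j\,v).
\]
No differentiability of $H_{j+1}$ is needed here. In case \eqref{eq-core}, with $e=O_je_a$, we obtain
\[
|DH_jv|\le\big(1+N_{j+1}(e)^2\big)^{1/2}|\langle e,v\rangle|+\eps|v|
\le A|\langle e,v\rangle|+\eps|v|.
\]
In case \eqref{eq-shell}, we obtain
\[
|DH_jv|\le\lambda N_{j+1}(v)+(1-\lambda)A|\langle e,v\rangle|+\eps A|v|.
\]
Therefore
\[
N_j(v)\le\max\Big\{N_{j+1}(v),\;A\max_a|\langle O_je_a,v\rangle|\Big\}+\eps A|v|.
\]
The right side is at most $(1+\eps)A|v|\le A_j|v|$. If $v$ is a column of one of $O_1,\dots,O_{j-1}$, it is at most $(\delta+\eps)A=\delta A_j$, by \eqref{eq-bases}. This proves \eqref{eq-ind}.
\end{proof}

\subsection{Each output costs one unit}
Let $B\subset\R^d$ be the closed ball of radius $b=2\sqrt d\sum_j\Lambda_j$ about the origin.

\begin{lemma}\label{lm-loss}
Let $\beta>0$ and $\Psi_0(x)=\beta x$. For $j=1,\dots,k$, let $\Psi_j(x;\omega)$ be Hilbert space valued and $g_j(x;\omega)$ real valued. Suppose that both depend on $\omega$ only through a measurable function of $\omega_{\le j}$ with finitely many values. Assume that, for every $\omega$ and all pairs $x,x'\in\R^d$,
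\begin{equation}\label{eq-game}
|\Delta\Psi_j|^2+|\Delta g_j|^2\le|\Delta\Psi_{j-1}|^2,
\end{equation}
and that $|g_j-f_j|\le\eps h_1$ for $x\in B$. Then $\beta^2\ge k-20k^2\eps$.
\end{lemma}

\begin{proof}
We may assume $\beta^2\le k$. By \eqref{eq-game}, every $\Psi_j(\,\cdot\,;\omega)$ is $\beta$-Lipschitz. We will twice use the elementary implication
\begin{equation}\label{eq-elem}
s,s'\in[0,\beta],\quad s\le s'+2\beta\eps\quad\Longrightarrow\quad s^2\le s'^2+4k\eps.
\end{equation}

Let $\omega$ be uniformly distributed. Regard $\Psi_j(x)$ as an element of the Hilbert space of square integrable functions of $\omega$, with norm $\|\cdot\|$. Let $Z_j$ be uniform on the cube $\Lambda_jO_j[0,1]^d$, and set
\[
\overline\Psi_j(x):=\E_{Z_j}\Psi_j(x+Z_j),\qquad\overline\Psi_0:=\Psi_0.
\]
These maps are $\beta$-Lipschitz, and by \eqref{eq-scales},
\begin{equation}\label{eq-moll}
\|\Psi_{j-1}(x)-\overline\Psi_{j-1}(x)\|\le\beta\eps h_j.
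\end{equation}
If $e$ is a column of $O_j$ and $Z_j^\perp$ is the component of $Z_j$ orthogonal to $e$, then
\begin{equation}\label{eq-face}
\partial_e\overline\Psi_j(x)=\Lambda_j^{-1}\,\E_{Z_j}\big[\Psi_j(x+Z_j^\perp+\Lambda_je)-\Psi_j(x+Z_j^\perp)\big].
\end{equation}
In particular, $\overline\Psi_j$ is continuously differentiable. Define
\[
\cE_j(x):=\frac1d\sum_{a=1}^d\|\partial_{e_a}\overline\Psi_j(x)\|^2.
\]
This is a normalized squared Hilbert--Schmidt norm, so {\em it has the same value in every orthonormal basis}. This is the essential use of Euclidean geometry. Note that $\cE_0=\beta^2$.

Fix $j$, a column $e=O_je_a$, and a point $x$. Let $\xi$ be the unique vector in $R_jO_j[0,1)^d$ such that $S_j(x+\xi)\in p_a+\Z^d$. It is a function of $\omega_j$, and it is uniformly distributed on that cube, whatever $x$ and $a$ are. Put $J=\Lambda_j/h_j$ and
\[
x_i=x+\xi+ih_je,\qquad i=0,\dots,J.
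\]
Assume for now that these points lie in $B$. By \eqref{eq-close}, we have $|g_j-\varphi_j|\le3\eps h_j$ on $B$. Hence \eqref{eq-saw} gives
\[
|g_j(x_{i+1})-g_j(x_i)|^2\ge(1-6\eps)^2h_j^2\ge(1-12\eps)h_j^2.
\]
Since $|\xi|\le\eps\Lambda_j$, we may apply \eqref{eq-elem}. Together with the Cauchy--Schwarz inequality and \eqref{eq-game}, this yields, for every $\omega$,
\begin{align*}
\frac{|\Psi_j(x+\Lambda_je)-\Psi_j(x)|^2}{\Lambda_j^2}
&\le\frac{|\Psi_j(x_J)-\Psi_j(x_0)|^2}{\Lambda_j^2}+4k\eps\\
&\le\frac1J\sum_{i=0}^{J-1}\frac{|\Psi_{j-1}(x_{i+1})-\Psi_{j-1}(x_i)|^2}{h_j^2}-1+16k\eps.
\end{align*}

We now use causality: $\Psi_{j-1}$ depends only on $\omega_{<j}$, while the points $x_i$ depend only on $\omega_j$. Averaging over $\omega_{<j}$ with $\omega_j$ fixed therefore replaces $|\cdot|$ by $\|\cdot\|$ in the last sum. By \eqref{eq-moll}, \eqref{eq-elem} and Jensen's inequality,
\[
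\frac{\|\Psi_{j-1}(x_{i+1})-\Psi_{j-1}(x_i)\|^2}{h_j^2}
\le\frac1{h_j}\int_0^{h_j}\|\partial_e\overline\Psi_{j-1}(x_i+se)\|^2ds+4k\eps.
\]
Averaging also over $\omega_j$, we find
\begin{multline}\label{eq-step}
\frac{\|\Psi_j(x+\Lambda_je)-\Psi_j(x)\|^2}{\Lambda_j^2}\\
\le\E_\xi\,\frac1{\Lambda_j}\int_0^{\Lambda_j}\|\partial_e\overline\Psi_{j-1}(x+\xi+se)\|^2ds-1+20k\eps.
\end{multline}

Apply \eqref{eq-step} at the point $x+Z_j^\perp$, and use \eqref{eq-face} and Jensen's inequality. For $s$ uniform on $[0,\Lambda_j]$, the vector $Z_j^\perp+se$ has the law of $Z_j$. Thus, with $Z_j$ and $\xi$ independent,
\[
\|\partial_e\overline\Psi_j(x)\|^2\le\E\,\|\partial_e\overline\Psi_{j-1}(x+Z_j+\xi)\|^2-1+20k\eps.
\]
The law of $Z_j+\xi$ does not depend on $e$. Averaging over the columns of $O_j$ gives
\begin{equation}\label{eq-energy}
\cE_j(x)\le\E\,\cE_{j-1}(x+Z_j+\xi)-1+20k\eps.
\end{equation}

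All points used in deriving \eqref{eq-energy} lie within $2\sqrt d\,\Lambda_j$ of $x$, so it holds whenever $|x|\le b-2\sqrt d\,\Lambda_j$. By the choice of $b$, we can iterate it from $j=k$ and $x=0$ down to $j=1$. This gives $0\le\cE_k(0)\le\beta^2-k+20k^2\eps$.
\end{proof}

\subsection{The sequence map}
Let $t_1=\lceil(d+1)/M\rceil$, $t_j=t_1+j-1$, and $T=t_k$. We claim that \eqref{eq-sep} can be achieved whenever
\begin{equation}\label{eq-range}
\gamma^2<k(1-\delta^2).
\end{equation}
Put $\alpha=(A_1+2\eps)^{-1}$. Since $\alpha^2\to1-\delta^2$ as $\eps\to0$, we can fix $\eps$ such that
\begin{equation}\label{eq-choice}
\gamma^2<\alpha^2(k-20k^2\eps).
\end{equation}

We encode each shift by one real number. Choose a finite $\eta'$-net of $[0,1]^d$, where $\eta'=\eps h_1/(2C_1\sqrt k)$. Let $c:\R\to[0,1]^d$ be a polygonal curve of speed at most $\eps/C_1$ that visits all points of the net, at a finite set $I$ of parameter values. There is a measurable map $q:[0,1]^d\to I$ with $|c(q(z))-z|\le\eta'$ for all $z$.

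Read $x\in\R^d$ and $q_1\in\R$ from $d+1$ of the coordinates of $u_{\le t_1}$. For $j\ge2$, let $q_j$ be the first coordinate of $u_{t_j}$. Define $F_t=0$ for $t<t_1$, and
\[
F_{t_j}(u)=\alpha\,f_j\big(x;c(q_1),\dots,c(q_j)\big).
\]
This map is bounded and causal, and Lemma \ref{lm-lip} gives $\Lip(F)\le\alpha(A_1+\eps)<1$. Let $\cK$ consist of the inputs with $x\in B$, all $q_j\in I$, and all unused coordinates zero. Let $\eta=\alpha\eps h_1/2$.

Suppose that $G$ has a certificate $(\Phi_t)$ at level $\gamma$ and that $|G-F|\le\eta$ on $\cK$. On the input given by $x$ and $q_i=q(\omega_i)$, with unused coordinates zero, set
\[
\Psi_j=\Phi_{t_j}/\alpha,\qquad g_j=G_{t_j}/\alpha,\qquad\beta=\gamma/\alpha.
\]
Two such inputs with the same $\omega$ differ only in $x$. Thus \eqref{eq-cert} gives \eqref{eq-game} for $j\ge2$, and its sum over $t\le t_1$ gives \eqref{eq-game} for $j=1$. For $x\in B$, we also have
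\[
|g_j-f_j|\le\eta/\alpha+C_1\sqrt k\,\eta'=\eps h_1.
\]
Lemma \ref{lm-loss} now contradicts \eqref{eq-choice}, which proves the claim.

\subsection{Choice of the bases}
Take the $O_j$ independent and Haar distributed. For a uniform unit vector $e$ and a fixed unit vector $e'$, the probability that $|\langle e,e'\rangle|>\delta$ is at most $2\exp(-d\delta^2/2)$; see \cite[Lemma 2.2]{Bal}. There are fewer than $k^2d^2/2$ pairs in \eqref{eq-bases}. Suitable matrices therefore exist with
\[
\delta^2=\frac{4\log(kd)}d,
\]
provided this number is less than one. If it is not, \eqref{eq-range} is vacuous.

For \eqref{eq-main2}, take $d=M-1$ and $k=T$. For \eqref{eq-main1}, we use only one input coordinate per step, and we may assume $T>100\log T$. Take $d=\lceil\sqrt{T\log T}\,\rceil$ and $k=T-d$. Then $3\le d<T$, and
\[
k(1-\delta^2)\ge T-d-\frac{8T\log T}{d}\ge T-10\sqrt{T\log T}.
\]
In both cases, \eqref{eq-range} covers the asserted range of $\gamma$.
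\qed

\section{Proof of Theorem \ref{thm-filter}}

{\em Part (a).} Take $F$, $\cK$ and $\eta$ from Theorem \ref{thm-main}, with $M=Q=1$. Let $A$ be large, with $\cK\subset[-A,A]^T$. The filter will start a copy of $F$ after a large input value. With $\chi(s)=\min\{1,\max\{s,0\}\}$, define
\begin{align*}
a_i(u)&=\min\Big\{\chi(u_i/A-2),\ \min_{1\le j\le T}\chi(2-u_{i-j}/A)\Big\},\\
G_t(u)&=\sum_{i=t-T}^{t-1}a_i(u)\,F_{t-i}(u_{i+1},\dots,u_t).
\end{align*}
This is a filter with memory $2T$. If $a_i(u)>0$, then $u_i>2A$ and the preceding $T$ inputs are less than $2A$. Hence the windows $\{i+1,\dots,i+T\}$ with $a_i(u)>0$ are disjoint.

On any finite horizon, differentiate $G(u+sv)$ at almost every $s$. By disjointness, the terms in which $F$ is differentiated have total norm at most $\Lip(F)|v|$. The remaining terms contribute at most
\[
TA^{-1}\sup|F|\max_{t-2T\le j<t}|v_j|
\]
to the $t$-th coordinate, so their total norm is at most $T\sqrt{2T}A^{-1}\sup|F|\,|v|$. Since $\Lip(F)<1$, the filter is $1$-Lipschitz for large $A$.

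On the input $(3A,u)$ with $u\in\cK$, the filter outputs $(0,F(u))$. If $\cP(G)\le\gamma$, Theorem \ref{thm-zero}(b) gives a causal network with product at most $\gamma$ that is within $\eta$ of $G$ on these inputs. Freezing its first input at $3A$ contradicts \eqref{eq-sep}.

{\em Part (b).} The functional $\cP$ is absolutely homogeneous. It is subadditive by Theorem \ref{thm-zero}(a) and Lemma \ref{lm-sum}. It is lower semicontinuous under pointwise convergence, by the proof of Theorem \ref{thm-zero}(b). The sets $\{\cP\le j\}\subset\cB$ are therefore closed, convex and symmetric. If one of them had an interior point, it would contain a ball about zero. Then $\cP\le C\,\Lip$ on $\cB$ for some $C$, contrary to (a). So their union is meagre. Baire's theorem gives a $1$-Lipschitz element of infinite price, and the last assertion follows from lower semicontinuity.

{\em Part (c).} Let $k=\lceil T/(\tau+1)\rceil$. For $1\le t\le T+\tau$, put $j=\lfloor t/(\tau+1)\rfloor\le k$. Let $\Phi_t$ consist of $\sqrt{k-j}\;u_{\le t}$ and the pending outputs
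\[
F_s,\qquad\max\{t-\tau,0\}<s\le\min\{j(\tau+1),T\}.
\]
If $\tau+1$ does not divide $t$, then any output emitted at time $t$ is taken from the pending list, and \eqref{eq-cert} holds with $\gamma^2=k$.

If $\tau+1$ divides $t$, the previous pending list is empty. The emitted and the newly pending outputs together form a $1$-Lipschitz function of $u_{\le t}$. Their squared difference is covered by the drop of $k-j$ by one, so \eqref{eq-cert} holds again. Hence $\cP(F^\tau)\le\sqrt k$.

Conversely, let $\widetilde F$ be a causal $1$-Lipschitz map of horizon $k$. Let $F$ perform its $j$-th step at time $(j-1)(\tau+1)+1$, ignore all other inputs, and output zero at all other times. Then $F^\tau$ emits $\widetilde F_j$ at time $j(\tau+1)$. Set the ignored inputs to zero, and sum \eqref{eq-cert} over consecutive blocks of $\tau+1$ steps. This turns a certificate for $F^\tau$ on these inputs into one for $\widetilde F$ at the same level. Thus $\cP(F^\tau)\ge\cP(\widetilde F)$. The lower bound follows from Theorem \ref{thm-main} if $k\ge2$, and from \eqref{eq-apriori} if $k=1$.
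\qed

\section{Proof of Proposition \ref{prop-sup}}

Let $F$ be causal and $1$-Lipschitz. Assign to a pair of prefixes of length $t$ the cost
\[
\big(|\Delta u_{\le t}|^2-|\Delta F_{\le t}|^2\big)^{1/2}\ge0.
\]
Let $d_t$ be the infimum of the total cost over finite chains joining two prefixes. This is a pseudometric, and $d_0=0$.

Fix two inputs, and a chain joining their prefixes of length $t-1$. Write its costs as $p_i\,l$, where $l$ is the total cost, $p_i\ge0$ and $\sum_ip_i=1$. Extend the chain to prefixes of length $t$ by moving the last coordinate by $p_i\Delta u_t$ along the $i$-th link. If $l_i'$ is the new cost of that link and $\Delta_iF_t$ is the change of $F_t$ along it, then
\[
l_i'^{\,2}+|\Delta_iF_t|^2=p_i^2\big(l^2+|\Delta u_t|^2\big).
\]
Take square roots, sum over $i$, and use the triangle inequality. After taking the infimum over chains, we obtain
\[
d_t^2+|\Delta F_t|^2\le d_{t-1}^2+|\Delta u_t|^2.
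\]
The Kuratowski embedding $\Phi_t(u)=d_t(u_{\le t},\cdot\,)-d_t(0,\cdot\,)$ satisfies $\|\Delta\Phi_t\|_\infty=d_t$, which gives \eqref{eq-cert} with $\gamma=1$.
\qed

\end{document}
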